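\documentclass[letterpaper,11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{fact}[lemma]{Fact}

\begin{document}

\title{Approximating Large Frequency Moments with Knockout Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F_k$ be the $k$-th frequency moment of an insertion-only stream over $\{1,\dots,n\}$ whose length is polynomial in $n$. Braverman and Ostrovsky proved that, for constants $k\ge 3$, $\epsilon$ and $c$, one pass and $O(n^{1-2/k}\log(n)\log^{(c)}(n))$ bits suffice for a $(1\pm\epsilon)$-approximation of $F_k$. We give a short, self-contained proof of this theorem. The proof covers every constant $k>2$ and gives $O(n^{1-2/k}\log(n))$ bits. Each position of the stream receives a random key and a counter, the positions play a knockout tournament, and $F_k$ is read off from one order statistic of the survivors. There is no hashing, no reduction to heavy elements and no guessing of parameters. The analysis needs only the inequalities of Markov, Chebyshev and H\"older.
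\end{abstract}

\section{Introduction}

Let $D=(p_1,\dots,p_m)$ be a stream of elements of $[n]=\{1,\dots,n\}$. Its frequencies and its $k$-th \emph{frequency moment} are
$$
f_i=|\{j:p_j=i\}|,\qquad F_k=\sum_{i=1}^n f_i^k .
$$
The task is to read $D$ once and to approximate $F_k$ within a factor $1\pm\epsilon$, with probability at least $2/3$. Throughout, $k>2$ and $0<\epsilon\le1$ are constants, $n\ge2$, and $m\le n^{O(1)}$. The algorithm is not told $m$.

Alon, Matias and Szegedy \cite{ams} posed the problem and solved it with $O(n^{1-1/k})$ counters. Indyk and Woodruff \cite{iw} lowered the exponent to $1-2/k$, which is optimal \cite{bjks,cks}. Simple linear sketches with $O(n^{1-2/k}\log(n))$ words are known \cite{ako,andoni}, but no linear sketch has smaller dimension \cite{anpw}. For $k\ge3$, Braverman and Ostrovsky \cite{bo} saved almost a logarithmic factor. Their main theorem is a bound of $O(n^{1-2/k}\log(n)\log^{(c)}(n))$ bits, where $\log^{(c)}$ is the logarithm iterated any constant number $c$ of times. They find a heavy element by pick-and-drop sampling, and then pass from heavy elements to $F_k$ by recursive sketches \cite{recursive}.

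Later work kept these two stages. Braverman, Katzman, Seidell and Vorsanger \cite{bksv} refined both, and with a much longer argument reached $O(n^{1-2/k})$ bits for $k>3$. Heavy elements can also be found with BPTree \cite{bptree}, whose analysis rests on chaining, or with the sample-and-hold algorithm of Jayaram, Woodruff and Zhou \cite{jwz}, which loses polylogarithmic factors.

We prove the theorem of \cite{bo} in a single stage, which estimates $F_k$ directly. The result, Theorem \ref{thm:main}, is a bound of $O(n^{1-2/k}\log(n))$ bits for all $k>2$. We do not recover the sharper bound of \cite{bksv} for $k>3$. No earlier streaming result is used as a black box.

\subsection*{Overview of Main Ideas}

Let $d_j$ count the occurrences of $p_j$ from position $j$ onwards, and let $g(x)=x^k-(x-1)^k$. Then $F_k=\sum_j g(d_j)$. Give every position an independent uniform key $u_j\in(0,1]$. About $x$ of the ratios $u_j/g(d_j)$ lie below $x/F_k$, so a constant number of smallest ratios determine $F_k$ approximately. Call the positions with such small ratios \emph{critical}. We must keep their counters until the end, although we cannot recognize them when they arrive.

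To do so, write the stream as a matrix with $r\approx n^{1/k}$ rows. Each row keeps its $S=O(n^{1-2/k})$ smallest keys. The rows then meet in groups of $2,4,8,\dots$. A group of $2^\ell$ rows keeps the $S/\ell^2$ positions with the smallest values of $u_j/c_j^q$, where $c_j$ is the count so far and $q$ is a constant. These quotas sum to $O(S)$.

As an illustration, suppose that $m=n$, that one element occurs once in each row, and that no other element is repeated. A critical occurrence of the frequent element has key $O(1/r)$. We expect $O(n/r^2)=O(n^{1-2/k})$ smaller keys in its row, so it survives there. In a group of $2^\ell$ rows its counter is typically of order $2^\ell$. It now has $2^\ell$ times as many opponents, but each needs a key that is $2^{q\ell}$ times smaller. Thus for $q>1$ the quotas may shrink. On the other hand, a critical position may have a small count and a tiny key, so $q$ cannot be too large. Every $q$ with $1<q<k-1$ works for all streams, and such a $q$ exists exactly when $k>2$. Since $m$ is unknown, we use a sequence of matrices of doubling width.

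The ingredients have the following sources. The counts $d_j$ and the function $g$ are from \cite{ams}. Ranking by key over weight is priority sampling \cite{dlt}, and estimating a total from an order statistic goes back to \cite{cohen,bjkst}. Random scaling is applied to $F_k$ in \cite{ako,andoni}, where elements rather than positions are scaled. The matrix, and the dropping of slow counters, are from \cite{bo}. Rounds of elimination appear in \cite{bksv}, and in \cite{jwz} counters compete only with counters of similar age; these two algorithms are the closest to ours. The binary schedule is the usual merge-and-reduce, as in \cite{mp}. What we believe to be new is the ranking by $u_j/c_j^q$. It protects the critical positions of light and heavy elements alike, and this is what removes the second stage.

\section{Knockout Sampling}\label{sec:sampling}

Fix a rational $q$ with $1<q<k-1$; for $k\ge3$ one can take $q=3/2$. Let $r=2^h$ be the least power of two with $r\ge n^{1/k}$. For a nonempty stream put
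$$
T=F_k^{1/k},\qquad d_j=|\{j'\ge j: p_{j'}=p_j\}|,\qquad g(x)=x^k-(x-1)^k .
$$
We will use three elementary relations:
\begin{equation}\label{eq:basic}
\sum_{j=1}^m g(d_j)=F_k,\qquad x^{k-1}\le g(x)\le kx^{k-1}\ \ (x\ge1),\qquad m\le r^{k-1}T .
\end{equation}
The first holds because the terms with $p_j=i$ telescope to $f_i^k$. The last follows from H\"older's inequality $m\le n^{1-1/k}T$. Note also that $d_j\le f_{p_j}\le T$.

Write the stream, row by row, into matrices $M_0,M_1,\dots$, where $M_e$ has $r$ rows and $2^e$ columns. The last matrix may be only partly filled. For each $\ell=1,\dots,h$, divide every matrix into $r/2^\ell$ groups of $2^\ell$ consecutive rows, called \emph{$\ell$-blocks}. We identify a row, a block or a matrix with the set of positions $j\in[m]$ that it contains.

The \emph{keys} $u_j$ are independent, and $u_j$ is uniform on $\{1/U_j,2/U_j,\dots,1\}$, where $U_j$ is the least power of two with $U_j\ge 2j^2$. In particular, $P(u_j\le x)\le x$ for all $x\ge0$.

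Let $S$ be a positive integer. When $p_j$ arrives, we increment the counter of every stored position that holds the same element. We then store position $j$, together with $p_j$, $u_j$ and a counter $c_j=1$, and apply two rules.
\begin{description}
\item[Rule A.] Among the stored positions of the current row, keep only the $S$ with the smallest keys.
\item[Rule B.] For $\ell=1,\dots,h$: if an $\ell$-block has just been filled, then among its stored positions $j'$ keep only the $\lceil S/\ell^2\rceil$ with the smallest values of $u_{j'}/c_{j'}^q$.
\end{description}
Ties are broken by position, and nothing is dropped unless the quota is exceeded. A position $j$ that is never dropped ends with $c_j=d_j$.

\begin{theorem}\label{thm:survive}
Let $\lambda>0$, and call a position $j$ \emph{critical} if $u_j\le\lambda g(d_j)/F_k$. There is a constant $\alpha=\alpha(k,q,\lambda)$ such that, if $S\ge\alpha r^{k-2}$, then with probability at least $5/6$ no critical position is dropped.
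\end{theorem}

\begin{proof}
Let $A$ be the event that Rule A drops a critical position, and define $B$ in the same way for Rule B. Lemmas \ref{lm:A} and \ref{lm:B} below give $P(A)+P(B)=O(\alpha^{-1}+\alpha^{-1/q})$, which is at most $1/6$ for large $\alpha$.
\end{proof}

In this section the hidden constants depend only on $k$, $q$ and $\lambda$. In both lemmas we compare a position with \emph{all} other positions of its row or block, whether or not they are still stored. Hence the history of the tournament plays no role, and the following fact suffices.

\begin{fact}\label{fct:rank}
Fix a set $Q$ of positions with nonrandom positive weights $w_{j'}$, a position $j\in Q$, and numbers $x,s>0$. The probability that $u_j\le x$ and at least $s$ other positions $j'\in Q$ have $u_{j'}/w_{j'}\le u_j/w_j$ is at most
$$
x\cdot\min\Big\{1,\ \frac{x}{s\,w_j}\sum_{j'\in Q\setminus\{j\}}w_{j'}\Big\}.
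$$
\end{fact}

\begin{proof}
Let $Z$ be the number of $j'\in Q\setminus\{j\}$ with $u_{j'}\le xw_{j'}/w_j$. The event implies that $u_j\le x$ and $Z\ge s$, and these two conditions are independent. Apply Markov's inequality to $Z$.
\end{proof}

\subsection{Drops of type $A$}

\begin{lemma}\label{lm:A}
$P(A)\le k\lambda^2r^{k-2}/S$.
\end{lemma}

\begin{proof}
Let $j\in M_e$. The earlier matrices contain $r(2^e-1)\le m$ positions, so the row of $j$ has at most $2^e-1\le m/r\le r^{k-2}T$ other positions. Apply Fact \ref{fct:rank} to this row, with unit weights, $s=S$ and $x=\lambda g(d_j)/F_k\le k\lambda/T$. The probability that $j$ is critical and is dropped by Rule A is at most
$$
\frac{\lambda g(d_j)}{F_k}\cdot\frac{k\lambda}{T}\cdot\frac{r^{k-2}T}{S}.
$$
Now sum over $j$, using (\ref{eq:basic}).
\end{proof}

\subsection{Drops of type $B$}

For a set $Q$ of positions let $W(Q)=T^{-(q+1)}\sum_{j\in Q}d_j^q$.

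\begin{lemma}\label{lm:block}
The probability that Rule B drops a critical position when it is applied to a given $\ell$-block $Q$ is $O\big((\ell^2W(Q)/S)^{1/q}\big)$.
\end{lemma}

\begin{proof}
When the rule is applied, the counter of a stored position $j\in Q$ equals
$$
b_j=|\{j'\in Q: j'\ge j,\ p_{j'}=p_j\}|\le d_j .
$$
The numbers $b_j$ are not random, and the occurrences of any one element in $Q$ have distinct values of $b_j$. Put
$$
x_i=\frac{k\lambda}{T}\Big(\frac{f_i}{T}\Big)^{k-1},\qquad y=\frac{\ell^2}{S}\sum_{j\in Q}d_j^q .
$$
By (\ref{eq:basic}), a critical occurrence of $i$ has key at most $x_i$. Apply Fact \ref{fct:rank} to each $j\in Q$, with $w_{j'}=b_{j'}^q$, $s=S/\ell^2$ and $x=x_{p_j}$. By the union bound, the probability in question is at most
$$
\sum_{i=1}^n x_i\sum_{b=1}^\infty\min\Big\{1,\frac{x_iy}{b^q}\Big\}
\le\sum_{i=1}^n x_i\int_0^\infty\min\Big\{1,\frac{x_iy}{b^q}\Big\}\,db
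=\frac{q}{q-1}\,y^{1/q}\sum_{i=1}^n x_i^{1+1/q}.
$$
Since $q<k-1$, we have $(k-1)(1+1/q)>k$. As $f_i\le T$, it follows that
$$
\sum_{i=1}^n x_i^{1+1/q}\le\Big(\frac{k\lambda}{T}\Big)^{1+1/q}\sum_{i=1}^n\Big(\frac{f_i}{T}\Big)^k=\Big(\frac{k\lambda}{T}\Big)^{1+1/q}.
$$
Finally, $y^{1/q}\,T^{-1-1/q}=(\ell^2W(Q)/S)^{1/q}$.
\end{proof}

\begin{lemma}\label{lm:B}
$P(B)=O\big((r^{k-2}/S)^{1/q}\big)$.
\end{lemma}

\begin{proof}
Let $\eta=1-q/(k-1)\in(0,1)$. By (\ref{eq:basic}) we have $\sum_j d_j^{k-1}\le T^k$ and $m\le r^{k-1}T$. H\"older's inequality therefore gives
$$
\sum_{j\in M_e}d_j^q\le|M_e|^\eta\,T^{k(1-\eta)}
\le\Big(\frac{|M_e|}{m}\Big)^\eta(r^{k-1}T)^\eta\,T^{k(1-\eta)}
=\Big(\frac{|M_e|}{m}\Big)^\eta r^{k-1-q}\,T^{q+1}.
$$
The $r/2^\ell$ many $\ell$-blocks $Q$ of $M_e$ partition $M_e$. Using H\"older's inequality again,
$$
\sum_Q W(Q)^{1/q}\le\Big(\Big(\frac{r}{2^\ell}\Big)^{q-1}W(M_e)\Big)^{1/q}
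\le\Big(\frac{r^{k-2}}{2^{(q-1)\ell}}\Big(\frac{|M_e|}{m}\Big)^\eta\Big)^{1/q}.
$$
Summing Lemma \ref{lm:block} over all blocks, we obtain
$$
P(B)\le O(1)\cdot\Big(\frac{r^{k-2}}{S}\Big)^{1/q}\cdot
\sum_{\ell\ge1}\Big(\frac{\ell^2}{2^{(q-1)\ell}}\Big)^{1/q}\cdot
\sum_{e}\Big(\frac{|M_e|}{m}\Big)^{\eta/q}.
$$
The sum over $\ell$ converges because $q>1$. In the sum over $e$ every term is at most $1$, and all terms but the last form a geometric progression with ratio $2^{\eta/q}>1$. So this sum is also $O(1)$.
\end{proof}

\section{The Streaming Algorithm}

Choose
$$
L=\lceil72/\epsilon^2\rceil,\qquad\lambda=2L,\qquad S=\lceil\alpha r^{k-2}\rceil=O(n^{1-2/k}),
$$
with $\alpha$ from Theorem \ref{thm:survive}. A stream of length less than the constant $(k\lambda)^k$ can be stored in full and answered directly, so we assume that $m\ge(k\lambda)^k$. Since $F_k\ge m$, this gives $T\ge k\lambda$.

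\begin{algorithm}[h]
\caption{Knockout$(D)$}\label{alg:main}
\begin{algorithmic}
\For{each arriving element $p_j$}
\State Increment $c_{j'}$ for every stored $j'$ with $p_{j'}=p_j$.
\State Draw $u_j$, set $c_j=1$ and store $(j,p_j,u_j,c_j)$.
\State Apply Rule A, then Rule B.
\EndFor
\State If fewer than $L$ positions are stored, output $0$ and stop.
\State Let $\tilde Y$ be the $L$-th smallest value of $u_j/g(c_j)$ over the stored positions.
\State {\bf Output} $L/\tilde Y$.
\end{algorithmic}
\end{algorithm}

\begin{fact}\label{fct:space}
Algorithm \ref{alg:main} stores $O(n^{1-2/k})$ positions at all times.
\end{fact}

\begin{proof}
Consider a moment between two arrivals; the next arrival adds only one position. There are $O(\log n)$ full matrices. Each is an $h$-block, and so holds at most $\lceil S/h^2\rceil$ stored positions. In the current matrix, write the number of full rows in binary. This divides the part read so far into at most one full $\ell$-block for each $\ell$, and at most two further rows. Since $h=\Theta(\log n)$, the total is at most
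$$
O(\log n)\lceil S/h^2\rceil+\sum_{\ell=1}^h\lceil S/\ell^2\rceil+2S=O(S+\log n)=O(n^{1-2/k}).
$$
\end{proof}

\begin{fact}\label{fct:estimate}
Let $Y$ be the $L$-th smallest value of $u_j/g(d_j)$ over all $j\in[m]$. With probability at least $5/6$,
\begin{equation}\label{eq:Y}
\frac{L}{1+\epsilon}<YF_k\le(1+\epsilon)L .
\end{equation}
\end{fact}

\begin{proof}
For $0<x\le\lambda$ let $X(x)$ be the number of positions with $u_j\le xg(d_j)/F_k$. Each of these thresholds is at most $k\lambda/T\le1$, and they sum to $x$. Since $\sum_j1/U_j\le1$, we get $x-1\le E(X(x))\le x$. Also, $X(x)$ is a sum of independent indicators, so its variance is at most $x$.

If (\ref{eq:Y}) fails, then $X(L/(1+\epsilon))\ge L$ or $X((1+\epsilon)L)<L$. In either case the variable is at least $\epsilon L/2$ away from its mean. By Chebyshev's inequality, the two probabilities sum to at most $(L+2L)/(\epsilon L/2)^2\le1/6$.
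\end{proof}

\begin{theorem}\label{thm:main}
Fix $k>2$ and $0<\epsilon\le1$. For insertion-only streams over $[n]$ of unknown length $m\le n^{O(1)}$, one pass and $O(n^{1-2/k}\log(n))$ bits suffice to output, with probability at least $2/3$, a number between $(1-\epsilon)F_k$ and $(1+\epsilon)F_k$.
\end{theorem}

\begin{proof}
Run Algorithm \ref{alg:main}. By Theorem \ref{thm:survive} and Fact \ref{fct:estimate}, with probability at least $2/3$ no critical position is dropped and (\ref{eq:Y}) holds. In this case $Y\le\lambda/F_k$, so every position with $u_j/g(d_j)\le Y$ is critical and is still stored at the end. All stored positions then have $c_j=d_j$, and therefore $\tilde Y=Y$. By (\ref{eq:Y}), the output lies between $F_k/(1+\epsilon)\ge(1-\epsilon)F_k$ and $(1+\epsilon)F_k$.

A stored position takes $O(\log n)$ bits. Its key is drawn on arrival and is forgotten when the position is dropped, so no other random bits are kept. Since $q$ is rational, the comparisons in Rule B are exact comparisons of $O(\log n)$-bit integers. If $k$ is not an integer, we compute the final values $g(c_j)$ with relative error $\epsilon$; this changes the output by a factor $1\pm\epsilon$, which is absorbed by starting with $\epsilon/3$. The space bound now follows from Fact \ref{fct:space}.
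\end{proof}

\end{document}
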